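# Chaining independently clocked interfaces: the memory cost of forwarding and of recoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmaltz proved that a FlexRay-style interface of fixed size carries frames of any length between two independently clocked units. We ask how much memory is needed when $N$ such links are chained and no signal travels upstream. Cycle lengths may vary adversarially over time within a ratio $\sigma\in(1,2]$, assumed small enough for one link to work. The source fills a fixed fraction $\lambda$ of its byte positions.

If the repeaters pass on every byte once and unchanged, and $\sigma^{-k-1}<\lambda<\sigma^{-k}$ for an integer $k\ge1$, the least total buffer space is $\Theta(N^{1+1/k})$. Our main theorem shows that recoding removes this polynomial overhead. For every fixed $\lambda<1/\sigma$ there is a deterministic, error-free line with $N\exp(O(\sqrt{\log N\log\log N}))$ state bits in total. Coding thus saves a polynomial factor on a single path of lossless links. The bound counts state bits, not gates, and the memory is spread unevenly over the units.

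## 1 Introduction

A receiver never has quite the same clock as its sender. The FlexRay interface verified by Schmaltz [1] handles this by realigning a small counter on a falling edge placed before each byte. Timing errors therefore do not add up along a frame. In this paper we ask what happens along a *line*. We connect $N$ such links in series, give each unit its own clock, and send an endless stream from one end to the other. As in [1], there is no handshake. How much memory does the line need?

Let $\sigma$ be the ratio between the longest and the shortest admissible clock cycle. Let the *load* $\lambda$ be the fraction of its byte positions that the source fills. A slow link has room for the bytes of a fast source only if $\lambda\le1/\sigma$.

One might expect constant buffers to suffice at any smaller load. The difficulty is that the phase between two neighbours can slide by a fraction of a cycle without changing any sample. Over many links these slides add up. A stretch of the stream can thus be compressed in time by the factor $\sigma$ while no unit observes anything. A shorter group of units further on can compress part of that stretch again. After a few rounds the burst is too dense for a slow link.

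Theorem 1 (Section 3.3) gives the price of this effect for repeaters that only forward bytes. For $\sigma^{-k-1}<\lambda<\sigma^{-k}$ their total storage must be of order $N^{1+1/k}$, however it is distributed, and this order suffices. The lower bound uses clocks whose periods change over time.

Our main theorem (Theorem 2, Section 3.3) shows that the price is due to forwarding. If units may send linear combinations of the data, $N^{1+o(1)}$ state bits in total suffice at every fixed load below $1/\sigma$. The links are unchanged, and decoding succeeds for all admissible clocks. The exponent 1 is optimal because every unit has an output register. The result is asymptotic. It does not count combinational logic, and a few units hold large memories.

Our contributions are therefore (1) the exact order of the storage needed by forwarding, except at the loads $\sigma^{-k}$; (2) a recursive transfer protocol whose progress is bounded below in real time, which no unit can measure; and (3) the near-linear memory bound that follows. The first adapts techniques from gradient clock synchronization [7, 8] and serves as the baseline.

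Section 2 outlines the arguments. Section 3 defines the model and states the theorems. Sections 4 and 5 prove the two bounds for forwarding. Section 6 proves the main theorem by induction on the levels of a hierarchy. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Overview of the model and the proof

| Notation | Meaning |
|---|---|
| $N$ | number of links |
| $\sigma$ | ratio of the longest to the shortest cycle |
| $e_i(x)$ | real time of edge $x$ of unit $i$ |
| $c$ | cycles per byte position |
| $\lambda$ | load |
| $h,\ K$ | depth and branching of the hierarchy |
| $m$ | number of positive quota values |
| $L_j,\ R_j,\ \nu_j$ | word length, guaranteed rate and name length at level $j$ |

*Table 1: Notation.*

### 2.1 Forwarding

A buffer can smooth a burst only by the clock of its own unit. That clock may be fast while the next one is slow. Each scale of smoothing therefore uses up a factor $\sigma$ of bandwidth. A load just below $\sigma^{-k}$ pays for $k$ scales, and each scale must cover a factor $N^{1/k}$ of distance.

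### 2.2 Recoding

A recoding unit does not smooth. It sends linear combinations of a block at its full speed, and slower units discard the surplus. No factor $\sigma$ is lost. However, the decoder must learn which combinations survived. This depends on every clock along the way, so the description threatens to outgrow the data.

We cut each stretch of the line into $K$ parts. A station between two parts that receives a complete block decodes it and forgets how it travelled. Only incomplete blocks leave a description behind.

To make these rare, the stations pass on a *quota* for each time slot. It says by how many symbols the stream advances in that slot. A block is left incomplete only where a quota is lowered. Quotas never rise along the stretch and take only $m$ positive values. So each one is lowered at most $m$ times, however large $K$ is. The relative size of the descriptions then grows by a power of $m$ per level, while the distance grows by $K$.

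## 3 Lines of interfaces and the main statements

### 3.1 Clocks and registers

The units are numbered $0,\dots,N$. Our time unit is the longest admissible cycle.

**Definition 1. Bounded Jitter.** A clock is *admissible* if $1/\sigma\le e_i(x+1)-e_i(x)\le1$ for all $x\in\mathbb Z$. It is *slow* if all its cycles have length 1, and *fast* if all have length $1/\sigma$.

We assume $1<\sigma\le2$. In the notation of [1], $\sigma=(1+\delta)/(1-\delta)=(\pi+1)/\pi$. That paper describes jitter as a change of period over time, although its formal edge times use a constant period. We allow the period to change.

Registers have a set-up time $t_s$, a holding time $t_h$ and a maximum propagation delay $t_p$, with $t_s+t_h+t_p<1/\sigma$. A sample whose set-up and holding interval meets a transition resolves to an arbitrary bit. All other samples are correct.

### 3.2 The link

Our constructions use a link only through the following hypothesis.

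**Hypothesis H.** A unit can send an endless frame with one byte every $c$ cycles. The next unit, using constant memory, obtains the bytes in order, each within time $2c$ of its start.

Theorem 1 of [1] proves a statement of this kind at the gate level. For completeness we check H for varying periods.

**Proposition 1. One Link.** *If $\sigma\le75/74$, then H holds with $c=80$.*

*Proof.* Send a 1, a 0 and the eight data bits, each for eight cycles. Let $s$ be the time of the edge that starts the 0. A receiver that has correctly read the preceding 1, or the idle line, first reads 0 at an edge $\xi$ whose time lies in $(s-1,s+2]$. It then samples at the edges $\xi+8j+3$ for $1\le j\le9$. We have
$$-1+(8j+3)/\sigma\ge8j+1,\qquad 2+(8j+3)\le(8j+8)/\sigma-1 .$$
So each sample lies at least one time unit inside its bit and is correct. The ninth sample reads the 1 that opens the next byte. ∎

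### 3.3 Main statements

Units are deterministic machines, and wires lead only from unit $i-1$ to unit $i$. Every unit rests in its initial state until it receives input. Unit 0, the *source*, gets data byte $n$ at its edge $\lceil nc/\lambda\rceil$. Units $1,\dots,N-1$ are *repeaters*.

A line is *correct* if unit $N$ recovers the stream for all data, all admissible clocks and all resolutions of metastability. Its *memory* is the total number of state bits of all units. Transition functions are unrestricted.

**Definition 2. Forwarding Line.** In a forwarding line each data byte crosses each link once and unchanged. A unit starts data bytes at least $c$ cycles apart, and the source has a bounded backlog. Let $n_i(t)$ count the data bytes started by unit $i$ before time $t$. Repeater $i$ has *storage* $B_i$ if $0\le n_{i-1}(t)-n_i(t)\le B_i$ at all times of all executions.

Our lower bound grants forwarding lines unlimited control state and any number of extra downstream control wires. Constants below do not depend on $N$.

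**Theorem 1. Cost of Forwarding.** *Let $k\ge1$ be an integer.*

1. *If $\lambda>\sigma^{-k-1}$, every correct forwarding line has $\sum_iB_i=\Omega(N^{1+1/k})$.*
2. *If H holds and $0<\lambda<\sigma^{-k}$, there is a correct forwarding line of identical repeaters with $B_i=O(N^{1/k})$.*

**Theorem 2. Cost of Recoding.** *If H holds and $0<\lambda<1/\sigma$, there is a correct line with memory*
$$N\exp\big(O(\sqrt{\log N\log\log N})\big).$$

For example, let $\delta=0.15\%$. Forwarding needs storage of order $N^2$ at load $0.995$, and of order $N^{4/3}$ at load $0.99$. Its exponent exceeds 1 at every positive load. So no constant speed-up of the links lets forwarding match Theorem 2.

### 3.4 Cells

In Sections 5 and 6 we cut each frame into *cells* of $l$ bytes. The time a unit takes to send one cell is a *step*. In those sections we rescale time by $lc$, so a step lasts between $1/\sigma\ge1/2$ and 1. By H, a cell is received within time 2 of its start. Its contents can enter an outgoing cell within time 3 of that start.

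## 4 Hidden jitter and the lower bound for forwarding

### 4.1 Compressing a window

**Proposition 2. Invisible Compression.** *There is an integer $C$ with the following property. Take a group of $C\ell$ consecutive repeaters and fix the execution upstream of it. The group has an execution with slow clocks such that, for any $x_0$, its clocks can be changed so that:*

1. *each unit of the group acts as before at each edge number;*
2. *the last unit passes from edge $x_0$ to edge $x_0+\ell$ in time $\ell/\sigma$.*

*Proof.* Choose $\alpha>t_p+t_s$ and $\omega>0$ with $\alpha+\omega+t_h<1/\sigma$. If $e_i(x)-e_{i-1}(x)\in[\alpha,\alpha+\omega]$ for all $x$, then unit $i$ reads at edge $x$ exactly what unit $i-1$ wrote at edge $x$.

Take $C\ge1+1/\omega$. Let the group be $a,\dots,a+r$, so that $r\ge\ell/\omega$. Give unit $a$ a slow clock and fix its metastable samples. For $1\le i\le r$ put
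$$e_{a+i}(x)=e_a(x)+i(\alpha+\omega)-\frac ir\,\varphi(x).$$
With $\varphi=0$ all clocks are slow. Now take
$$\varphi(x)=(1-1/\sigma)\min\{\ell,\max\{0,x-x_0\}\}.$$
The clocks remain admissible. Since $0\le\varphi/r\le\omega$, all offsets remain in $[\alpha,\alpha+\omega]$. Hence no sample changes, which proves the first claim. The case $i=r$ gives the second. ∎

### 4.2 Nesting the compressions

*Proof of Theorem 1(1).* Choose $\eta\in(0,1)$ so small that the rates
$$\rho_j=(1-\eta)^j\sigma^{j+1}\lambda/c$$
satisfy $\rho_k\ge(1+\eta)/c$. Write $\sum_iB_i=NB$. Put $P=\lceil C'(B+1)\rceil$ for a large constant $C'$, and $\ell_j=P^{k+1-j}$ for $1\le j\le k+1$. We show that $2CP^k\le N/2$ is impossible. This gives $B=\Omega(N^{1/k})$.

Suppose the inequality holds. Consecutive groups of $C\ell_1,\dots,C\ell_{k+1}$ repeaters then fit on the line in at least $N/2$ positions. Let $S_j$ be the storage of group $j$. A repeater belongs to group $j$ in at most $C\ell_j$ positions, so $S_j/\ell_j$ has average at most $2CB$. Fix a position with
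$$S_j\le2kCB\,\ell_j\qquad(2\le j\le k+1).$$

Make the source fast and the repeaters before group 1 slow. For $j=1,\dots,k$ we choose the clocks of group $j$ so that its last unit starts at least $\rho_j|I_j|$ bytes in some half-open interval $I_j$ of length $\ell_j/\sigma$. Later choices do not affect earlier groups.

Run group 1 slowly. Storage is finite, so its last unit has long-run rate $\rho_0$. Some window of $\ell_1$ consecutive edges therefore contains at least $(1-\eta)\rho_0\ell_1$ starts. Compressing it by Proposition 2 gives $I_1$.

Given $I_j$ with $j<k$, run group $j+1$ slowly. For $C'$ large,
$$S_{j+1}\le\tfrac\eta2\rho_j|I_j|,\qquad 2\ell_{j+1}\le\tfrac\eta2|I_j| .$$
Its last unit thus starts at least $(1-\eta/2)\rho_j|I_j|$ bytes in $I_j$. Its edges in $I_j$ are covered by at most $(1+\eta/2)|I_j|/\ell_{j+1}$ windows of $\ell_{j+1}$ edges. One window contains at least $(1-\eta)\rho_j\ell_{j+1}$ starts. Compressing it gives $I_{j+1}$.

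Finally run group $k+1$ slowly. Its last unit must start at least $(1+\eta)|I_k|/c-S_{k+1}$ bytes in $I_k$. It can start at most $|I_k|/c+1$. Hence $\eta P/(\sigma c)\le2kCB+1$, which is false for $C'$ large. ∎

## 5 A first construction: paced forwarding

This section proves Theorem 1(2). The same construction will carry the control information of the recoding line.

### 5.1 The rule

Each cell holds at most one *item*. Fix integers $k\ge1$ and $b\ge8$, a real $\eta>0$ and a rational $\theta\ge(1+\eta)\sigma$. Put $g_j=\theta^{k-1-j}$ for $0\le j<k$. The source releases items $1,2,\dots$ at least $g_0$ apart in real time. A finite stream is treated as the beginning of an infinite one.

A repeater measures local time in steps, interpolated linearly. Let $a(n)$ be the first step boundary at which it has item $n$. It releases that item at the local time given by
$$v(1)=a(1),\qquad v(n)=\min_{0\le j<k}\max\{a(n+jb),\ v(n-1)+g_j\}.$$
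An item is sent in the first cell that starts at or after its release.

In words, a repeater holding more than $jb$ items waits at most $g_j$ steps between releases. Besides its queue it needs only a timer that saturates at $g_0+1$. Since $g_j\ge1$, different items use different cells.

### 5.2 Correctness

**Proposition 3. Paced Forwarding.** *On a line of $N$ links, each item reaches the last unit within time $4N$ of its release by the source. No repeater stores more than*
$$(k-1)b+4N\big(8/(\eta b)\big)^{k-1}+6$$
*items.*

*Proof.* Let $T_i(n)$ be the real time at which unit $i$ releases item $n$, with $T_i(0)=-\infty$. It is nondecreasing in $i$ and $n$. At unit $i$, the real time of $a(n)$ lies in $[T_{i-1}(n),T_{i-1}(n)+4]$. Hence, for all $j$,
$$T_i(n)\le\max\{T_{i-1}(n+jb)+4,\ T_i(n-1)+g_j\}.\tag{1}$$
For $j\ge1$ and $n\ge2$, the minimum defining $v(n)$ is attained at an index that is either at least $j$ or at most $j-1$. Since $g_{j-1}/\sigma\ge(1+\eta)g_j$,
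$$T_i(n)\ge\min\{T_{i-1}(n+jb),\ T_i(n-1)+(1+\eta)g_j\}.\tag{2}$$

Say that unit $i$ has *$j$-slack* $\Delta$ if $T_i(n+y)-T_i(n)\ge yg_j-\Delta$ for all $n\ge1$ and $y\ge0$. In that case, for $r\ge0$,
$$T_{i+r}(n)\le T_i(n+rjb+y)+4r+\Delta-yg_j.\tag{3}$$
This follows from (1) by induction on $r$ and then on $n$. For the second term of (1), use the hypothesis for $n-1$ with $y+1$ in place of $y$.

We claim that every sending unit has $j$-slack $\Delta_j=4N(8/(\eta b))^j$. The source has $0$-slack 0, so (3) gives
$$T_i(n)\le T_0(n+y)+4i-yg_0.$$
This proves the delay bound. It also proves the claim for $j=0$, because $T_0\le T_i$.

For $j\ge1$ we use induction on $j$ and then on $i$. The source satisfies the claim. For $i\ge1$ we may assume $yg_j>\Delta_j$, as otherwise monotonicity suffices. Starting from $T_i(n+y)$, apply (2) repeatedly until its second alternative has occurred $y$ times. At the source that alternative always holds. We obtain some $r$ with $0\le r\le i$ and
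$$T_i(n+y)\ge T_{i-r}(n+rjb)+(1+\eta)yg_j.\tag{4}$$
If $r=0$ we are done. Otherwise there are two cases.

- Suppose $r\ge2\Delta_{j-1}/b$. Apply (3) at unit $i-r$ and level $j-1$, with $rb$ in place of $y$. Since $4r+\Delta_{j-1}\le rb$, we get $T_i(n)\le T_{i-r}(n+rjb)$.
- Suppose $r<2\Delta_{j-1}/b$. Then $4r<\eta\Delta_j<\eta yg_j$. Applying (3) at unit $i-r$ and level $j$ gives $T_i(n)\le T_{i-r}(n+rjb)+\eta yg_j+\Delta_j$.

In both cases (4) yields the claim.

Finally use (3) with $r=1$, $j=k-1$ and $y=\lfloor\Delta_{k-1}\rfloor+6$. It gives $T_i(n)+1<T_{i-1}(n+(k-1)b+y)$. So unit $i$ sends item $n$ before its predecessor sends item $n+(k-1)b+y$. ∎

*Proof of Theorem 1(2).* Let an item be $l-1$ data bytes, and let the remaining byte of a cell say whether it holds an item. The source releases an item every $p=(l-1)/(\lambda l)$ steps. For a large constant $l$ we have $p/\sigma>\sigma^{k-1}$. Choose a rational $\theta>\sigma$ with $\theta^{k-1}\le p/\sigma$. Apply Proposition 3 with $\eta=\theta/\sigma-1$ and $b=8\lceil N^{1/k}\rceil$. ∎

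## 6 Proof of the main theorem

We first fix parameters and state the property proved at each level. We then give the protocol and three lemmas about it. The induction step combines them, and Theorem 2 follows from the top level.

### 6.1 Assumptions: parameters and sessions

Fix integers $h\ge3$, $K\ge2$ and $m\ge12h$, and put $\mu=16m$. For now the line has $K^h$ links. For $0\le j\le h$ let
$$L_j=K^2\mu^{8h}(\mu K)^j,\qquad \nu_j=K\mu^{3h}(\mu^4K)^j,\qquad R_j=1-\frac{6j}m\ge\frac12 .$$
Since $L_j/\nu_j\ge K\mu^{2h}$, these satisfy
$$L_j\ge4^h\mu^3K\nu_j,\qquad L_j\ge48m^2K^{j+1}.\tag{5}$$
Also, $\nu_0$ bits suffice to write two integers up to $16L_h$.

Each cell has a header with separate fields for each level. They hold at most one *marker* and at most one *mail bit* of that level. A marker is either a start marker or a number in $\{0,\dots,m\}$. The header takes $O(h\log m)$ bits, rounded up to whole bytes, and the cell is $m$ times as long. The remaining $w$ bits form one *symbol* of the field $F=\mathrm{GF}(2^w)$.

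A *span* of level $j$ consists of $K^j$ consecutive links, beginning at a unit whose number is a multiple of $K^j$. Its end units are its *head* and its *tail*. A unit keeps separate state for each span it belongs to. An inner unit that receives a marker of level $j$ passes it on in its next cell. The marker thus crosses the span within time $3K^j$. Markers of one level will be too far apart to meet in a cell.

The head opens a *session* by sending a start marker. On receiving it, a unit resets its state for this span and the spans inside it. What a unit sends in a session depends only on the timing and on what it has received in that session. Links preserve order. So, until the next start marker reaches it, the tail behaves exactly as if the session were never interrupted. It is therefore enough to analyse uninterrupted sessions.

### 6.2 Main statement of the induction

**Proposition 4. Rateless Transfer.** *For $0\le j\le h$ there is a protocol for spans of level $j$ with the following property. Suppose the head opens a session with a word $x\in F^{L_j}$, and the start marker reaches the tail at time $t_0$. The tail keeps a counter $u(t)$, determined by the cells received before time $t$, with $u(t_0)=0$. For $t_0\le t\le t'\le t_0+6L_j$:*

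**(a)** $u(t')-u(t)\ge R_j(t'-t)-L_j/(8m^2)$.

**(b)** *For any integer $r$ with $1\le r\le\min\{L_j,\ u(t)-L_j/(2m)\}$, the tail can compute at time $t$ a string of $\nu_j$ bits, called a* name, *and the vector $Mx$. Here $M$ is an $r\times L_j$ matrix of rank $r$ that depends on the name alone.*

Part (a) says that the counter advances at nearly one symbol per unit of real time, whatever the clocks do. Part (b) says that the counter is backed by independent equations with a short description. With $r=L_j$ the tail recovers $x$.

At level 0 the span is one link. The head sends the symbols of $x$ followed by zeros, and $u$ counts received cells, saturating at $16L_0$. Every cell started in $[t,t'-2)$ is received in $[t,t')$. So $u(t')-u(t)\ge t'-t-3$, and (a) follows from (5). For (b), the name is $r$, and $M$ selects the first $r$ coordinates.

### 6.3 The protocol at level $j$

Let $j\ge1$ and assume Proposition 4 at level $j-1$. Write
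$$L=L_{j-1},\qquad\beta=\frac L{4m},\qquad\gamma=\frac\beta m,\qquad J=3K^j .$$
All are integers, and $J\le\gamma/4$ by (5). At level $j-1$, the error term in (a) is $\gamma/2$ and the margin in (b) is $2\beta$.

The span consists of $K$ spans of level $j-1$. We call their end units *stations* $0,\dots,K$ and their sessions *subsessions*.

**Slots.** The head sends markers $0,1,\dots,S$ at intervals of $\beta$ steps, where
$$S=16L_j/\beta=1024m^2K.$$
Marker 0 is the start marker. Marker $s$ leaves at a time $\tau_s$ and reaches each station during $[\tau_s,\tau_s+J]$. At a station, *slot* $s$ is the period between markers $s-1$ and $s$. Put $d_s=\tau_s-\tau_{s-1}\in[\beta/2,\beta]$.

A station opens subsessions only in cells that carry a marker of level $j$. The two markers then travel together. So each slot lies within one subsession.

**Quotas.** Let $u_i(s)$ be the increase during slot $s$ of the level $j-1$ counter at station $i$. Define
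$$q_0(s)=\beta,\qquad q_i(s)=\min\big\{q_{i-1}(s),\ \gamma(\lfloor u_i(s)/\gamma\rfloor-1)\big\}.\tag{6}$$
For $s\ge1$, marker $s$ brings $q_{i-1}(s)/\gamma$ to station $i$ and leaves with $q_i(s)/\gamma$. Put $Q_i(s)=q_i(1)+\dots+q_i(s)$.

**Blocks.** Station $i$ builds a sequence $z_i$ of symbols. At the head, $z_0=Gx$, where $G$ is a fixed $16L_j\times L_j$ matrix chosen in Section 6.7. Every other $z_i$ initially consists of $2L$ zeros.

Station $i-1$ cuts $z_{i-1}$ into blocks of $L$ symbols. Let $s_f$ be the first $s$ with $Q_{i-1}(s)\ge fL$, so $s_0=0$. At marker $s_{f-1}$ the station opens a subsession with block $f$ as its word. Missing symbols are replaced by zeros, but Lemma 2 shows that none is ever missing. Nothing is opened at marker $S$.

When marker $s_f$ arrives, station $i$ computes
$$r_f=L-\sum_{s_{f-1}<s\le s_f}\big(q_{i-1}(s)-q_i(s)\big).$$
Before resetting the subsession, it invokes (b) with $r=r_f$.

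- If $r_f=L$, it recovers the block, appends it to $z_i$, and discards the name.
- If $r_f<L$, it appends the $r_f$ symbols it obtained. It also writes a *record* consisting of $i$, $f$ and the name, padded to $2\nu_{j-1}$ bits.

**Mail.** *Parcel* $s$ collects the records written at marker $s$. For $1\le i<K$, station $i$ adds its own record, if any, and sends parcel $s$ to station $i+1$ at marker $s+i-1$. The tail adds its own record last.

Parcels travel bit by bit in the mail field of level $j$. We use paced forwarding with $k=h+1$, $b=8K$, $\eta=1$ and $\theta=4$, and release one bit every $2\cdot4^h$ steps. By Proposition 3, a bit arrives within time $4K^{j-1}$, and each unit on the way needs $O(hK)$ bits.

### 6.4 Lemma 1: Quotas follow real time

**Lemma 1. Quotas.** *For all $i$ and $s$,*
$$\beta/4\le R_jd_s\le q_i(s)\le\beta.$$
*A subsession contains at most $20m$ slots, and these last at most $6L$ in total at its tail. In each slot at most $m$ stations lower the quota.*

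*Proof.* We use induction on $i$. The bounds hold for $q_0$. Suppose they hold for $q_{i-1}$. The quotas $q_{i-1}(s)$ of one subsession sum to less than $L+\beta=(4m+1)\beta$. So there are at most $20m$ slots. At station $i$ they last at most $20m\beta+J\le6L$.

Thus (a) applies at level $j-1$ and gives
$$u_i(s)\ge R_{j-1}(d_s-J)-\gamma/2\ge R_{j-1}d_s-\gamma .$$
The second entry of the minimum in (6) is therefore at least $R_{j-1}d_s-3\gamma$. This is at least $R_jd_s$, because $\gamma\le2d_s/m$.

Finally, $q_0(s)\ge\dots\ge q_K(s)$ are multiples of $\gamma$ between 0 and $m\gamma$. So the sequence decreases at most $m$ times. ∎

The loss of rate is $6/m$ for the whole span. It does not accumulate over the $K$ stations.

### 6.5 Lemma 2: Blocks arrive in time

**Lemma 2. Blocks.** *Each request $r=r_f$ is permitted by (b). After station $i\ge1$ has processed marker $s$,*
$$Q_i(s)+L\le|z_i|\le Q_i(s)+2L.\tag{7}$$
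*Every block is available when its subsession opens, and an inner station needs to keep at most $3L$ symbols of $z_i$.*

*Proof.* Let sums range over the slots of block $f$. We have $|\sum q_{i-1}(s)-L|<\beta$. So the block has at least $4m$ slots, and $|\sum q_i(s)-r_f|<\beta$. Lemma 1 gives $\sum q_i(s)\ge m\beta$, hence $1\le r_f\le L$.

By (6), $u_i(s)\ge q_i(s)+\gamma$. Therefore
$$\sum u_i(s)\ge r_f-\beta+4m\gamma=r_f+3\beta,$$
which exceeds $r_f$ by more than the required margin $2\beta$.

By marker $s$, station $i$ has received $f=\lfloor Q_{i-1}(s)/L\rfloor$ blocks. Thus
$$|z_i|=2L+fL-\big(Q_{i-1}(s_f)-Q_i(s_f)\big).$$
The upper bound in (7) follows from $fL\le Q_{i-1}(s_f)$. The lower bound follows because $fL>Q_{i-1}(s)-L$ and $Q_{i-1}-Q_i$ is nondecreasing.

The block that station $i$ transmits after marker $s$ lies between positions $Q_i(s)-L$ and $Q_i(s)+L$. Earlier symbols can be deleted. With (7), this proves the last two claims for inner stations. The head has all its blocks from the start. ∎

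### 6.6 Lemma 3: Descriptions stay short

**Lemma 3. Parcels.** *Each parcel fits in $40m^2\nu_{j-1}$ bits. The tail has parcel $s$ by marker $s+K$.*

*Proof.* A station writes at most one record at marker $s$. If it does, it has lowered the quota in one of the last $20m$ slots. By Lemma 1, at most $20m^2$ stations have done so. This gives the size bound.

A parcel sent at marker $s'$ is handed to the mail by time $\tau_{s'}+J$. By (5), releasing its bits takes time at most
$$1+2\cdot4^h\cdot40m^2\nu_{j-1}\le1+\beta/25.$$
The last bit needs a further $4K^{j-1}\le J-1$. So the parcel arrives by time
$$\tau_{s'}+2J+\beta/25<\tau_{s'}+\beta/2,$$
before marker $s'+1$ leaves the head. Parcels therefore advance one station per slot. ∎

### 6.7 Induction step

The tail stores $z_K$ and all parcels. It sets $u(t)=Q_K(s)$, where $s$ is the last marker received before time $t$, with $s=0$ at $t=t_0$. Marker $S$ leaves no earlier than $\tau_0+8L_j$. So it is not received by time $t_0+6L_j$.

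**Proof of (a).** Let $s$ and $s'$ be the markers that define $u(t)$ and $u(t')$. Then $\tau_s\le t$ and $t'\le\tau_{s'}+\beta+J$. By Lemma 1,
$$u(t')-u(t)\ge R_j(\tau_{s'}-\tau_s)\ge R_j(t'-t)-2\beta.$$
This suffices, since $L_j/(8m^2)=8K\beta$.

**Proof of (b).** The margin is $L_j/(2m)=8KL$, so we are given $u(t)\ge r+8KL$. In particular the last marker received has number $s+K$ for some $s\ge1$. Put
$$n=Q_K(s)\ge u(t)-K\beta\ge r+7KL.$$
Let $y$ consist of the first $n$ symbols of $z_K$. By (7), they were present after marker $s$.

The name consists of $r$, $n$ and parcels $1,\dots,s$. The tail has these by Lemma 3. Before padding, the name has length at most
$$\nu_0+1024m^2K\cdot40m^2\nu_{j-1}\le\mu^4K\nu_{j-1}=\nu_j .$$

We first express $y$ in terms of $z_0$. For $1\le i\le K$ and $f\ge1$, let $M_{i,f}$ be the matrix named in the record for $(i,f)$, if these parcels contain one. Otherwise let $M_{i,f}$ be the identity. For an infinite sequence $z$ with blocks $z^1,z^2,\dots$ and a vector $\zeta_i\in F^{2L}$, define
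$$\Phi_i(\zeta_i,z)=(\zeta_i,\ M_{i,1}z^1,\ M_{i,2}z^2,\ \dots).$$
Every $M_{i,f}$ has full row rank. So each $\Phi_i$ maps onto the space of all infinite sequences, and so does their composition.

Consider each $z_i$ as it stood after marker $s$. The blocks received by station $i$ up to then lie within $z_{i-1}$, and $M_{i,f}$ is the matrix actually applied to each of them. Hence the first $|z_i|$ outputs of $\Phi_i$ depend only on $\zeta_i$ and the first $|z_{i-1}|$ inputs. They equal $z_i$ when $\zeta_i=0$ and those inputs equal $z_{i-1}$.

The first $n$ outputs of the composition are therefore a surjective linear function of $(\zeta_1,\dots,\zeta_K,z_0)$. Setting the $2KL$ coordinates of the $\zeta_i$ to zero lowers the rank by at most $2KL$. We obtain
$$y=Az_0=AGx,\qquad \operatorname{rank}A\ge r+5KL,\tag{8}$$
where $A$ is determined by the name and does not involve $G$.

It remains to choose one $G$ that works for all names. Take $G$ uniformly at random, and fix a name that satisfies the rank bound in (8). For a nonzero vector $v$ supported on the first $r$ coordinates, $Gv$ is uniform. So $AGv=0$ with probability $|F|^{-\operatorname{rank}A}$. Summing over $v$ gives
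$$\Pr[\operatorname{rank}AG<r]\le|F|^{r-\operatorname{rank}A}\le2^{-5KL}.$$
There are at most $2^{\nu_j}$ names, and $\nu_j<L$ by (5). Hence some $G$ has $\operatorname{rank}AG\ge r$ for every such name. We build this $G$ into the protocol.

Let $M$ consist of the lexicographically first $r$ independent rows of $AG$. It depends on the name alone, and the corresponding entries of $y$ form $Mx$. This proves (b) and completes the proof of Proposition 4. ∎

### 6.8 The whole line

*Proof of Theorem 2.* Choose
$$h=\max\Big\{3,\Big\lceil\sqrt{\log N/\log\log N}\Big\rceil\Big\},\qquad K=\lceil N^{1/h}\rceil,\qquad m=C_0h,$$
where the integer $C_0\ge12$ depends only on $\lambda\sigma$. If $K^h>N$, unit $N$ simulates the missing units with its own clock.

The source collects $L_h$ symbols and then opens a session of level $h$ with this word. Meanwhile it collects the next word. Openings are at least $(1-1/m)L_h/\lambda-1$ steps apart. Since $1+3K^h\le L_h/m$, start markers reach the tail at least
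$$\frac{(1-2/m)L_h}{\lambda\sigma}$$
apart. By Proposition 4, the tail can take $r=L_h$ and recover the word after time
$$\frac{(1+1/m)L_h}{1-6h/m}\le6L_h .$$
Because $\lambda\sigma<1$, the second quantity is smaller than the first when $C_0$ is large. Every word is then recovered before its session is interrupted. So the line is correct.

We now count the memory of a span of level $j$, leaving out the spans inside it. Its head and tail hold $O(L_j)$ symbols, and the stored parcels take at most $\nu_j$ bits. For $j\ge1$, each inner station holds $3L_{j-1}$ symbols, at most $K$ records, and a constant number of parcels and counters. By (5), this is $O(wL_{j-1})$ bits. Mail and markers take $O(L_0)$ bits per unit. The span thus uses $O(wL_j)$ bits.

There are $K^{h-j}$ spans of level $j$, so the total is
$$O\Big(w\sum_{j=0}^hK^{h-j}L_j\Big)=O\big(wK^{h+2}\mu^{9h}\big).$$
We have $K\le2N^{1/h}$, $\mu=O(h)$ and $w=O(h^2\log h)$. The total is therefore $N^{1+2/h}h^{O(h)}$, which is the stated bound. ∎

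## 7 Related work

Moore [2] gave an early mechanical proof of a line protocol between independent clocks. Schmaltz [1] verified a FlexRay-style receiver at the gate level. Gerke, Ehlers, Finkbeiner and Peter [3] model-checked the FlexRay physical layer under several fault models. These works concern one link, which we take as our building block.

Chains of repeaters with elasticity buffers are known to erode the gaps between frames, and hardware remedies have been proposed [4]. Thomas and Le Boudec [5] analyse traffic regulators with nonideal clocks along a path. One of their configurations raises the permitted rate at every hop. Their setting is the closest published one that we know to our forwarding lines. They analyse particular regulators, which do not recode. The bittide architecture [6] keeps buffers bounded by steering the oscillators, whereas our clocks run freely.

The nested indistinguishability argument of Section 4 follows the method of Fan and Lynch [7] for gradient clock synchronization. The ladder of thresholds in Section 5 is modelled on the algorithm of Lenzen, Locher and Wattenhofer [8]. With two-way links, the optimal skew between neighbours is logarithmic in the diameter [8], and Lenzen [9] improves this when measurement errors are stable. Our links are one-way, and the corresponding cost is polynomial. Miller, Patt-Shamir and Rosenbaum [10] obtain a similar staircase of exponents for buffers in a synchronous network. There it comes from routing to many destinations.

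Section 6 uses several standard ideas: rateless transmission [11], recoding with an attached description of the coefficients [12], and random linear maps. Random linear coding is known to perform well with small buffers [13, 14]. Those results measure buffers in packets. When memory is measured in bits, the description of the combinations becomes the main obstacle. Niesen, Fragouli and Tuninetti [15] study lines of noisy channels whose relays process blocks of bounded length. Our links are lossless, and only timing is uncertain. The quota rule that bounds the descriptions, and the resulting gap between forwarding and recoding, are new to our knowledge.

## 8 Conclusion and future work

We studied a one-way line of interfaces whose clock periods vary within fixed bounds. With forwarding, the total storage has exponent $1+1/k$, and $k$ increases by one each time the load drops past a power of $1/\sigma$. With recoding, the exponent of the total memory is 1 at every fixed load below $1/\sigma$.

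Several questions remain. Our recoding line gives a few units $N^{1+o(1)}$ bits, and we do not know whether $N^{o(1)}$ bits in every repeater can suffice. Nor do we know whether total memory $O(N)$ is possible. The matrices $G$ come from a counting argument, so we have no useful bound on the number of gates. Theorem 1 leaves a gap at the loads $\sigma^{-k}$, and its lower bound says nothing about clocks with exactly constant periods. Finally, our proofs have not been mechanized. The constructions use the link only through Hypothesis H, which is a natural place to join them to a verified interface.
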